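# Near-minimal rank of local minimizers in Schatten $p$-quasi-norm minimization for positive definite Sylvester equations

Claude

*Autonomous unpublished manuscript*

**Abstract**
Schatten $p$-quasi-norm minimization ($0<p<1$) is a surrogate for rank minimization, but local methods find at best a local minimizer. We compare local minimizers with all matrices of lower rank for the Sylvester equation $AX+XB=C$ with $\operatorname{rank}C\le s$. We assume that $A$ is symmetric, that $A$ and the symmetric part of $B$ have eigenvalues at least $1$, and that both coefficients have norm at most $\kappa$. Fix $p$. For every regularization parameter, the rank of every local minimizer of the regularized least squares problem exceeds the least rank attaining its residual by at most $O(s\log^2(2\kappa))$. This bound is additive, independent of the accuracy and the dimensions, and of sharp order. When $B$ is also symmetric, it holds for the energy formulation too, and there we find two exact constants as $\kappa\to\infty$. Without regularization, the worst excess rank is $(\frac1{4\pi^2}+o(1))s\log^2\kappa$. With or without regularization, the worst additional rank needed to match the spectral error of the truncated SVD is $(\frac1{2\pi^2}+o(1))s\log^2\kappa$. For indefinite or three-term equations, the excess can be polynomial in the condition number.

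**Mathematics Subject Classification** 15A24 · 41A20 · 65F45 · 65F55 · 90C26

## 1 Introduction

We study the problem
$$\min_{Y\in\mathbb R^{m\times n}}\ \operatorname{rank}Y\quad\text{s.t.}\quad \operatorname{res}(Y):=\|\mathcal A(Y)-b\|\le\varepsilon, \tag{1}$$
where $\mathcal A$ is linear and the norm is Euclidean. A common surrogate is
$$\min_X\ \mathcal P(X):=\frac1\lambda\sum_i\sigma_i^p(X)+\frac12\operatorname{res}(X)^2,\qquad 0<p<1,\quad \lambda>0. \tag{2}$$

Zeng [15] carried the lower bound theory of $\ell_p$ minimization [4] over to (2). The nonzero singular values of a local minimizer are at least a constant determined by $p$, $\lambda$ and $\|\mathcal A\|$. Zeng also gave a proximal linearization method that converges to a critical point when the iterates have distinct nonzero singular values; see [11] for a more recent algorithm. In [15] the lower bound explains why (2) yields low rank: no singular value of a local minimizer is negligible. This does not exclude an unrelated matrix with the same residual and a much smaller rank. How well $X$ solves (1) is measured by its *excess rank*
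$$\operatorname{exc}(X):=\operatorname{rank}X-\min\{\operatorname{rank}Y:\operatorname{res}(Y)\le\operatorname{res}(X)\}.$$

For vectors, the analogous excess is unbounded even when $\mathcal A$ is the identity, since a local minimizer can keep many small entries and omit a large one. For matrices, the landscape results in [6, 13] assume that $\mathcal A$ is nearly an isometry on low-rank matrices. Zhang [16] and McRae and Zhang [9] allow any condition number by increasing the search rank. The rank of the target must then be *multiplied* by a factor of order $\operatorname{cond}(\mathcal A^*\mathcal A)^2$, and they show that this is necessary for general operators. For discretized differential equations, such a factor typically exceeds the size of the matrix.

We consider the Sylvester equation, one of the applications in [15]:
$$\mathcal L(X):=AX+XB=C. \tag{3}$$
See [12] for a survey. There are two standard ways to write (3) in the form (1):

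- the *least squares model* ($\gamma=2$), with $\mathcal A=\mathcal L$ and $b=C$;
- the *energy model* ($\gamma=1$), with $\mathcal A=\mathcal L^{1/2}$ and $b=\mathcal L^{-1/2}(C)$.

We also allow $\lambda=\infty$, which removes the penalty. Minimizing the energy at fixed rank is the approach of Vandereycken and Vandewalle [14], which Benner and Breiten [2] related to $\mathcal H_2$ model reduction.

**Assumption 1.1** The matrix $A$ is symmetric with eigenvalues in $[1,\kappa]$. Moreover, $B+B^\top\succeq2I$, $\|B\|_2\le\kappa$, and $\operatorname{rank}C\le s$ with $s\ge1$. In the energy model, $B$ is symmetric.

Any symmetric positive definite pair $A,B$ can be shifted and scaled to satisfy this with $\kappa<2\operatorname{cond}(\mathcal L)$. Under Assumption 1.1, we prove that every local minimizer of (2), for every $\lambda$, satisfies
$$\operatorname{exc}(X)\le c\,s\log^2\frac{2\kappa}{1-p},$$
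where $c$ is an absolute constant (Theorem 4.1). Thus every local minimizer solves (1), at its own residual level, up to an additive error. For fixed $p$ the order is sharp in both models (Theorem 5.1). In the energy model we determine the leading constant for the spectral error (Theorem 3.1) and, when $\lambda=\infty$, for the excess rank (Theorem 4.3).

The proof plays two estimates against each other. Second-order optimality bounds the smallest singular value of $X$ from below by the error of $X$. The rank-one perturbation behind this is standard [6, 13, 16], and we use a version weighted by $A$ and $B$. First-order optimality shows that $X$, or a matrix built from it, solves an auxiliary Sylvester equation whose right-hand side has rank at most $s$. Its singular values therefore decay, by the argument that Penzl [10] and Beckermann and Townsend [1] used for exact solutions. The lower bound of [15] keeps the effect of the penalty on this auxiliary equation bounded, uniformly in $\lambda$.

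Section 2 contains the weighted lower bound. Section 3 bounds the error of local minimizers, and Sect. 4 bounds their rank. Section 5 gives the extremal examples, and Sect. 6 concludes. Facts on rational functions are collected in the Appendix.

### Notation

We write $|x|$ for the Euclidean norm of a vector, $\|\cdot\|_2$ for the spectral norm, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. The solution of (3) is $X_\star$, so $\operatorname{res}(X)=\|\mathcal A(X-X_\star)\|_F$. Assumption 1.1 gives $\mathcal I\preceq\mathcal A^*\mathcal A\preceq(2\kappa)^\gamma\mathcal I$. We put $\kappa_p=2\kappa/(1-p)$, with $p=0$ when $\lambda=\infty$. Constants in $O(\cdot)$ are absolute.

A *fixed-rank local minimizer* minimizes $\mathcal P$ locally among the matrices of its own rank. Every local minimizer of (2) is one. We denote by $\mathscr R_\ell$ the set of functions $r(a)=\prod_{i=1}^\ell\frac{a-z_i}{a+z_i}$ with all $z_i>0$.

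## 2 Weighted lower bound of singular values

In Sects. 2–4, Assumption 1.1 holds and $X$ is a fixed-rank local minimizer of rank $k\ge1$, with compact SVD $X=U\Sigma V^\top$. We set
$$E=X-X_\star,\qquad R=\mathcal A^*\mathcal A(E),\qquad D=\frac p\lambda\Sigma^{p-2}.$$
For $u,v\in\mathbb R^k$, $x\in\mathbb R^m$ and $y\in\mathbb R^n$, define
$$N_1(x,v)^2=\|\mathcal A(xv^\top V^\top)\|_F^2+\tfrac12|x|^2v^\top Dv,$$
$$N_2(u,y)^2=\|\mathcal A(Uuy^\top)\|_F^2+\tfrac12|y|^2u^\top Du.$$

**Lemma 2.1** *We have*
$$RV=-U\Sigma D,\qquad R^\top U=-V\Sigma D,\qquad 0\preceq D\preceq\kappa_p^\gamma I, \tag{4}$$
*and, for all $u,v,x,y$,*
$$|v^\top\Sigma^{-1}u|\,|x^\top Ry|\le2N_1(x,v)N_2(u,y). \tag{5}$$

***Proof*** Varying the $i$th singular value alone gives $(1-p)D_{ii}\le(2\kappa)^\gamma$. This is the lower bound of [15, Theorem 2.1], and it proves the last part of (4).

For $G\in\mathbb R^{m\times k}$ and $H\in\mathbb R^{n\times k}$, put $T=\frac12(G^\top G+H^\top H)$. The inequality of Bhatia and Kittaneh [3] states that $\sigma_i(GH^\top)\le\sigma_i(T)$. Since $T\mapsto\operatorname{tr}T^p$ is concave,
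$$\sum_i\sigma_i^p(GH^\top)\le\operatorname{tr}\Sigma^p+p\operatorname{tr}\big(\Sigma^{p-1}(T-\Sigma)\big).$$
Equality holds at $(G_0,H_0)=(U\Sigma^{1/2},V\Sigma^{1/2})$, and $GH^\top$ has rank $k$ near this point. Hence $(G_0,H_0)$ is a local minimizer of
$$\tfrac12\operatorname{res}(GH^\top)^2+\tfrac12\operatorname{tr}\big(\Sigma D(G^\top G+H^\top H)\big).$$
Its gradient vanishes, which proves the two identities in (4). Its second derivative in the direction $(xv^\top\Sigma^{-1/2},\,yu^\top\Sigma^{-1/2})$ is
$$\|\mathcal A(xv^\top V^\top+Uuy^\top)\|_F^2+2(v^\top\Sigma^{-1}u)\,x^\top Ry+|x|^2v^\top Dv+|y|^2u^\top Du\ge0.$$
Choosing the sign of $y$, we obtain $|v^\top\Sigma^{-1}u|\,|x^\top Ry|\le N_1(x,v)^2+N_2(u,y)^2$. Replacing $(x,y)$ by $(tx,y/t)$ and minimizing over $t$ gives (5). □

In the energy model, define
$$\hat A=U^\top AU+\tfrac12D,\qquad \hat B=V^\top BV+\tfrac12D.$$
Their eigenvalues lie in $[1,\kappa_p]$. In the least squares model, define $M=V^\top BB^\top V+D$, so that $I\preceq M\preceq\frac54\kappa_p^2I$.

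**Theorem 2.2** *In both models, $\sigma_k(X)\ge\|E\|_2/(3\kappa_p^\gamma)$. Moreover,*
$$\sigma_k(\hat A^{1/2}\Sigma\hat B^{1/2})\ge\tfrac12\|E\|_2\qquad\text{in the energy model}, \tag{6}$$
$$\sigma_k(\Sigma M^{1/2})\ge\frac{\|E\|_2}{5\kappa_p}\qquad\text{in the least squares model}. \tag{7}$$

***Proof*** For unit vectors, $N_1^2$ and $N_2^2$ are at most $\frac32\kappa_p^\gamma$. Thus (5) gives $\|R\|_2\le3\kappa_p^\gamma\sigma_k(X)$, and $\|E\|_2\le\|R\|_2$ by Lemma 7.3.

In the energy model,
$$N_1(x,v)^2=(x^\top Ax)|v|^2+|x|^2v^\top\hat Bv\le2(x^\top Ax)(v^\top\hat Bv),$$
and similarly for $N_2$. Taking suprema in (5), we get
$$\|\hat B^{-1/2}\Sigma^{-1}\hat A^{-1/2}\|_2\,\|A^{-1/2}RB^{-1/2}\|_2\le4.$$
The second factor is at least $2\|E\|_2$ by Lemma 7.3. This proves (6).

In the least squares model, $|Ax|\ge|x|$ and $|B^\top Vv|\ge|v|$. Therefore $N_1(x,v)^2\le4|Ax|^2v^\top Mv$. Also $N_2(u,y)^2\le\frac32\kappa_p^2|u|^2|y|^2$. Hence
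$$\|M^{-1/2}\Sigma^{-1}\|_2\,\|A^{-1}R\|_2\le5\kappa_p.$$
Left multiplication by $A$ commutes with $\mathcal L$ and $\mathcal L^*$, so
$$E=A^{1/2}\mathcal L^{-1}\big(A^{1/2}(\mathcal L^*)^{-1}(A^{-1}R)\big).$$
Lemma 7.3 gives $\|E\|_2\le\|A^{-1}R\|_2$, which proves (7). □

***Remark 2.3*** The function $\mathcal P$ is smooth on the manifold of rank-$k$ matrices, and the proof of Lemma 2.1 uses only two derivatives. The upper bounds below therefore hold at all second-order critical points on that manifold.

***Remark 2.4*** They also hold in the setting of [14]: the energy model with $B=A$, $C\succeq0$ and $\lambda=\infty$, minimized locally over positive semidefinite matrices of rank $k$. Writing $X=GG^\top$ gives $RU=0$, hence $R=-(I-UU^\top)C(I-UU^\top)\preceq0$. The second-order condition gives (5) for $u=v$ and $x=y$. The general case of (5) follows by applying the Cauchy–Schwarz inequality to $\Sigma^{-1}$ and to $-R$.

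## 3 Error of local minimizers

**Theorem 3.1** *There is an absolute constant $c_0$ with the following property. Let*
$$\ell=\Big\lceil\frac{\log^2(c_0\kappa_p)}{2\pi^2}\Big\rceil\ \ \text{if }\gamma=1,\qquad \ell=\Big\lceil\frac4{\pi^2}\log(4\kappa)\log(5\kappa_p)\Big\rceil\ \ \text{if }\gamma=2.$$
*Under Assumption 1.1, every fixed-rank local minimizer $X$ of rank $k>\ell s$ satisfies*
$$\|X-X_\star\|_2\le\sigma_{k-\ell s}(X_\star).$$

***Proof*** Put $e=\|E\|_2$ and $i=k-\ell s$.

*Energy model.* By (4), $U^\top RV=-\Sigma D$, that is,
$$\hat A\Sigma+\Sigma\hat B=U^\top CV. \tag{8}$$
Apply Lemma 7.2(2) with exponent $\frac12$ and rescale. For a suitable $c_0$, we obtain $r\in\mathscr R_\ell$ with $a\,r(a)^2\le\frac14$ on $[0,\kappa_p]$. By (6), Lemma 7.1 and Weyl's inequality,
$$\tfrac12e\le\sigma_k(\hat A^{1/2}\Sigma\hat B^{1/2})\le\tfrac14\sigma_i(X)\le\tfrac14\big(\sigma_i(X_\star)+e\big).$$
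Thus $e\le\sigma_i(X_\star)$.

*Least squares model.* Here $R=AQ+QB^\top$ with $Q=AX+XB-C$. Put $M_1=V^\top(B+B^\top)V$. The identity $RV=-U\Sigma D$ becomes
$$A^2U\Sigma+AU\Sigma M_1+U\Sigma M=ACV+CB^\top V.$$
We linearize this quadratic equation. Let
$$Z=\begin{bmatrix}AU\Sigma-CV&\ U\Sigma M^{1/2}\end{bmatrix},\qquad N=\begin{bmatrix}M_1&-M^{1/2}\\ M^{1/2}&0\end{bmatrix}.$$
Then $N+N^\top\succeq0$, and
$$AZ+ZN=C\begin{bmatrix}B^\top V-VM_1&\ VM^{1/2}\end{bmatrix}$$
has rank at most $s$. By Lemmas 7.1 and 7.2(1) and the choice of $\ell$,
$$\sigma_k(Z)\le\frac{2}{25\kappa_p^2}\,\sigma_i(Z). \tag{9}$$
The second block of $Z$ and (7) show that $\sigma_k(Z)\ge e/(5\kappa_p)$. On the other hand, $AX_\star-C=-X_\star B$ gives
$$Z=X_\star\begin{bmatrix}-BV&\ VM^{1/2}\end{bmatrix}+\begin{bmatrix}AEV&\ EVM^{1/2}\end{bmatrix}.$$
Since $\kappa^2+\frac54\kappa_p^2\le(\frac54\kappa_p)^2$, we have $\sigma_i(Z)\le\frac54\kappa_p(\sigma_i(X_\star)+e)$. Substituting both bounds into (9) yields $e\le\frac12(\sigma_i(X_\star)+e)$. □

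***Remark 3.2*** In the energy model the bound is stable under noise of any rank, with a constant independent of $\kappa$. If $C$ is replaced by $C+N$, and $X_\star$ still denotes $\mathcal L^{-1}(C)$, then
$$\|X-X_\star\|_2\le\sigma_{k-\ell s}(X_\star)+4\|N\|_2.$$
Indeed, let $e$ be the left-hand side and $\nu=\|N\|_2$. Section 2 does not use the rank of $C$, so (6) holds with $\|E\|_2\ge e-\nu/2$. Split the solution of (8) as $\Sigma=S_C+S_N$ according to the two data terms. By Lemma 7.3, both $S_N$ and $\hat A^{1/2}S_N\hat B^{1/2}$ have norm at most $\nu/2$. Applying Lemma 7.1 to $S_C$ gives $\frac12e-\frac34\nu\le\frac14(\sigma_{k-\ell s}(X_\star)+e+\frac12\nu)$, which implies the claim.

## 4 Rank of local minimizers

Complete $U$ and $V$ to orthogonal matrices $[U\ U_\perp]$ and $[V\ V_\perp]$. Subscripts $1,2$ refer to blocks in these bases; for example, $A_{21}=U_\perp^\top AU$ and $C_{21}=U_\perp^\top CV$. For $Q=\mathcal L(X)-C$ we have
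$$Q_{21}=A_{21}\Sigma-C_{21},\qquad Q_{22}=-C_{22}. \tag{10}$$

### 4.1 The additive bound

**Theorem 4.1** *There is an absolute constant $c$ such that, under Assumption 1.1, in both models and for every $\lambda\in(0,\infty]$, every fixed-rank local minimizer satisfies*
$$\operatorname{exc}(X)\le c\,s\log^2\kappa_p.$$

***Proof*** Let $K=\ell s$, with $\ell$ as in Theorem 3.1, and let $e=\|E\|_2$. We may assume $k>K$. We may also assume $e>0$, since $\operatorname{exc}(X_\star)=0$. The main task is to pass from the spectral norm to the Frobenius norm without a factor depending on $k$.

*Step 1: growth of the singular values.* Put $q=s\lceil\log(4\kappa)\rceil$. Lemmas 7.1 and 7.2(1), applied to (3), give
$$\sigma_{i+q}(X_\star)\le\tfrac14\sigma_i(X_\star)\qquad(i\ge1). \tag{11}$$
Let $e_1=\max\{e,\sigma_k(X)/2\}$. Then $\sigma_{k-K}(X_\star)\ge e_1$. This follows from Theorem 3.1 if $e_1=e$, and from Weyl's inequality otherwise. Hence, for integers $t\ge1$ with $k-K-tq\ge1$,
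$$\sigma_{k-K-tq}(X)\ge(4^t-1)e_1\ge2^{t-1}\sigma_k(X).$$
Summing over groups of $q$ indices gives
$$\sum_{i=1}^k\Big(\frac{\sigma_k(X)}{\sigma_i(X)}\Big)^{2(1-p)}\le K+O\Big(\frac q{1-p}\Big)\le s\,\kappa_p^{O(1)}. \tag{12}$$
By (4), $\|\Sigma D\|_2\le\|R\|_2\le\kappa_p^\gamma e$. The diagonal entries of $\Sigma D$ are proportional to $\sigma_i(X)^{p-1}$. Thus (12) and the first assertion of Theorem 2.2 imply
$$\|\Sigma D\|_F\le\sqrt s\,\kappa_p^{O(1)}e,\qquad e\,\|\Sigma^{-1}\|_F\le\sqrt s\,\kappa_p^{O(1)}. \tag{13}$$

*Step 2: the Frobenius norm of $R$.* We claim that
$$\|R\|_F\le\sqrt s\,\kappa_p^{O(1)}e. \tag{14}$$
Since $\|U^\top R\|_F=\|\Sigma D\|_F$, only $U_\perp^\top R$ needs to be bounded. Note that $R_{21}=0$ by (4). In the energy model $R=Q$, so $U_\perp^\top R$ has rank at most $s$ by (10), and (14) follows.

In the least squares model, $\|Q\|_2\le2\kappa e$, and (10) gives $\|Q_{22}\|_F\le2\kappa\sqrt s\,e$. It also shows that $A_{21}-Q_{21}\Sigma^{-1}$ has rank at most $s$. By (13),
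$$\|A_{21}\|_F^2\le s\kappa^2+\|Q\|_2^2\|\Sigma^{-1}\|_F^2\le s\,\kappa_p^{O(1)}.$$
The equation $R_{21}=0$ reads
$$A_{22}Q_{21}+Q_{21}B_{11}^\top=-A_{21}Q_{11}-Q_{22}B_{12}^\top.$$
Taking its inner product with $Q_{21}$ gives $2\|Q_{21}\|_F\le\|A_{21}\|_F\|Q\|_2+\kappa\|Q_{22}\|_F$. Finally,
$$U_\perp^\top R=A_{21}U^\top Q+A_{22}U_\perp^\top Q+U_\perp^\top QB^\top.$$
The preceding estimates bound each of the three terms, proving (14).

*Step 3: comparison.* Since $\mathcal A^*\mathcal A\succeq\mathcal I$, we have $\operatorname{res}(X)\le\|R\|_F$. Let $Y$ have rank $j$, and suppose that $k\ge j+s+K+tq$. By the Eckart–Young theorem, (11) and Theorem 3.1,
$$\operatorname{res}(Y)\ge\|Y-X_\star\|_F\ge\sqrt s\,\sigma_{j+s}(X_\star)\ge4^t\sqrt s\,e.$$
By (14), this exceeds $\operatorname{res}(X)$ for some $t=O(\log\kappa_p)$. Hence $\operatorname{exc}(X)<s+K+tq=O(s\log^2\kappa_p)$. □

**Corollary 4.2** *Suppose that Assumption 1.1 holds and $k>j+c\,s\log^2(2\kappa)$. In both models, every local minimizer $X$ of $\operatorname{res}$ over the matrices of rank at most $k$ satisfies*
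$$\operatorname{res}(X)\le\min_{\operatorname{rank}Y\le j}\operatorname{res}(Y).$$

***Proof*** If $\operatorname{rank}X<k$, then every rank-one perturbation is feasible, so $R=0$ and $X=X_\star$. Otherwise Theorem 4.1 applies with $\lambda=\infty$. □

### 4.2 The exact constant for the energy

**Theorem 4.3** *Suppose that Assumption 1.1 holds with $\kappa\ge3$. In the energy model with $\lambda=\infty$, every fixed-rank local minimizer satisfies*
$$\operatorname{exc}(X)\le s\Big(\frac{\log^2\kappa}{4\pi^2}+O(\log\kappa\,\log\log\kappa)\Big).$$

***Proof*** Now $D=0$ and $R=Q$. By (4) and (10), both $R$ and $A_{21}$ have rank at most $s$. By symmetry, so does $B_{21}$. We may assume $R\ne0$. Let $J=1+\lfloor\log_2\kappa\rfloor$, and define
$$g(t)=\|(A+tI)^{-1/2}R(B+tI)^{-1/2}\|_2,\qquad\Gamma=\max_{1\le t\le\kappa}t^{1/2}g(t)>0.$$
Let $\tau$ attain this maximum.

*Step 1: the residual.* Let $P_i$ and $P_i'$ be the spectral projectors of $A$ and $B$ for $[2^i,2^{i+1})$, where $0\le i<J$. For $t=2^{\max(i,i')}$ we have $\|P_iRP_{i'}'\|_2\le3t\,g(t)\le3t^{1/2}\Gamma$. Each of these blocks has rank at most $s$, so
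$$\operatorname{res}(X)^2=\langle R,\mathcal L^{-1}(R)\rangle\le\sum_{i,i'}2^{-\max(i,i')}\|P_iRP'_{i'}\|_F^2\le9sJ^2\Gamma^2. \tag{15}$$

*Step 2: a lower bound.* Since $a+b\le(a+\tau)(b+\tau)/\tau$ for $a,b\ge0$,
$$N_1(x,v)^2\le\tau^{-1}\,x^\top(A+\tau I)x\cdot v^\top(\hat B+\tau I)v,$$
and similarly for $N_2$. Hence (5) gives
$$\sigma_k\big((\hat A+\tau I)^{1/2}\Sigma(\hat B+\tau I)^{1/2}\big)\ge\tfrac12\tau g(\tau).$$
Put $Z=\hat A^{1/4}\Sigma\hat B^{1/4}$ and $\varphi(a)=(a+\tau)/\sqrt{a\tau}$. By (8), $\hat AZ+Z\hat B$ has rank at most $s$. Lemma 7.1 shows that, for $r\in\mathscr R_\ell$ and $k>\ell s$,
$$\tfrac12\Gamma\le\sigma_k\big(\varphi(\hat A)^{1/2}Z\varphi(\hat B)^{1/2}\big)\le\max_{[1,\kappa]}(\varphi r^2)\cdot\sigma_{k-\ell s}(Z). \tag{16}$$

*Step 3: an upper bound.* The function
$$f(a)=\sum_{i=0}^{J-1}\frac{2^{i/2}a}{a+2^i}$$
lies between $\frac13\sqrt a$ and $7\sqrt a$ on $[1,\kappa]$. By the Schur complement formula, $U^\top(A+tI)^{-1}U-(\hat A+tI)^{-1}$ has rank at most $\operatorname{rank}A_{21}\le s$ for each $t>0$. Thus $f(\hat A)$ and $U^\top f(A)U$ agree on a subspace of codimension at most $sJ$. On that subspace, $|\hat A^{1/4}u|\le5|A^{1/4}Uu|$. Consequently there is a matrix $T_A$ with $\|T_A\|_2\le5$ such that $\hat A^{1/4}-T_AA^{1/4}U$ has rank at most $sJ$. The same argument applies to $B$, and
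$$\operatorname{rank}\big(Z-T_AA^{1/4}XB^{1/4}T_B^\top\big)\le2sJ.$$

Let $Y$ have rank $j$ and satisfy $\operatorname{res}(Y)\le\operatorname{res}(X)$. Since $\sqrt{ab}\le a+b$,
$$\|A^{1/4}(X-Y)B^{1/4}\|_F\le\|\mathcal A(X-Y)\|_F\le2\operatorname{res}(X).$$
By (15), $\sigma_{j+s}(A^{1/4}XB^{1/4})\le6J\Gamma$. Therefore
$$\sigma_{j+s+2sJ}(Z)\le150J\Gamma. \tag{17}$$

*Step 4: the rational function.* Apply Lemma 7.2(2) with exponent $\frac14$ in the variables $a/\kappa$ and $1/a$. We obtain $r_1\in\mathscr R_{\ell_1}$ and $r_2\in\mathscr R_{\ell_2}$ such that, on $[1,\kappa]$,
$$\sqrt{a/\tau}\;r_1(a)^2=O\big(\sqrt{\kappa/\tau}\,e^{-\pi\sqrt{\ell_1}}\big),\qquad\sqrt{\tau/a}\;r_2(a)^2=O\big(\sqrt\tau\,e^{-\pi\sqrt{\ell_2}}\big).$$
We have $\varphi(a)=\sqrt{a/\tau}+\sqrt{\tau/a}$ and $|r_1|,|r_2|\le1$. Hence $r=r_1r_2$ satisfies $\varphi r^2<1/(300J)$ with
$$\ell=\ell_1+\ell_2\le\frac{\log^2(\kappa/\tau)+\log^2\tau}{4\pi^2}+O(J\log J)\le\frac{\log^2\kappa}{4\pi^2}+O(J\log J).$$
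If $k\ge j+s(1+2J+\ell)$, then (16) contradicts (17). This proves the theorem. □

## 5 Examples

We first recall a sufficient condition for local minimality. Let $X$ have rank $k$, and suppose that $R=\mathcal A^*\mathcal A(X-X_\star)$ satisfies $X^\top R=0$ and $RX^\top=0$. Then $X$ is a critical point of $\frac12\operatorname{res}^2$ on the manifold of rank-$k$ matrices. Its Hessian on a tangent matrix $H$ is
$$\|\mathcal A(H)\|_F^2+2\langle R,HX^\dagger H\rangle. \tag{18}$$
If (18) is positive definite, we call $X$ *nondegenerate*.

A nondegenerate $X$ is a fixed-rank local minimizer for $\lambda=\infty$. By the implicit function theorem, for each $p$ and all large $\lambda$ there is a fixed-rank local minimizer $X_\lambda$, with $X_\lambda\to X$. It is also a local minimizer of (2) on the whole space. Indeed, truncating a nearby matrix to rank $k$ lowers the penalty by $\lambda^{-1}\sum_{i>k}\sigma_i^p$, and changes the other term by at most a constant times $\sum_{i>k}\sigma_i$. All strict inequalities below therefore carry over to local minimizers of (2) for large $\lambda$.

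### 5.1 Sharpness

As in the counterexamples of [9, 16], our minimizer spends its rank on small components and misses a large one. Here the number of small components is governed by the conditioning of a Cauchy matrix.

**Theorem 5.1** *For every $s\ge1$ and all sufficiently large $\kappa$, there are instances of Assumption 1.1, with $A=B$ diagonal and $C\succeq0$, that have a nondegenerate $X$ of either of the following kinds.*

1. *In either model, $\operatorname{rank}X=(\frac1{4\pi^2}+o(1))s\log^2\kappa$, and some $Y$ of rank at most $2s$ has $\operatorname{res}(Y)<\operatorname{res}(X)$.*
2. *In the energy model, $\operatorname{rank}X=(\frac1{2\pi^2}+o(1))s\log^2\kappa$, and $\|X-X_\star\|_2>\sigma_{2s+1}(X_\star)$.*

*The terms $o(1)$ refer to $\kappa\to\infty$ and do not depend on $s$.*

***Proof*** Put $\omega=(\gamma+1)/2$. Let $\zeta=\gamma/2$ in case 1 and $\zeta=0$ in case 2, and put $\chi=\omega-\zeta$. Thus $\chi=\frac12$ in case 1 and $\chi=1$ in case 2.

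*Step 1: the nodes.* Let $t_*=\sqrt{\log\kappa}$ and $\ell=\lfloor\chi(\log\kappa-t_*)^2/(2\pi^2)\rfloor$. Define
$$a_0=1,\qquad a_i=e^{t_i},\qquad t_i=t_*+\pi\sqrt{2i/\chi}\quad(1\le i\le\ell).$$
All nodes lie in $[1,\kappa]$. We estimate
$$\beta_i=\prod_{0\le j\le\ell,\ j\ne i}\frac{|a_i-a_j|}{a_i+a_j}.$$
The function $\psi(t)=\log\coth(|t|/2)$ decreases in $|t|$, has integral $\pi^2/2$ over $\mathbb R$, and has a finite first absolute moment. The density $\nu(t)=\chi(t-t_*)_+/\pi^2$ has mass one on each interval $[t_j,t_{j+1}]$. Compare each $t_j$ with the adjacent interval on the side facing $t_i$. For $i\ge1$, this gives
$$-\log\beta_i\le\psi(t_*)+\int\psi(t-t_i)\nu(t)\,dt\le\tfrac12\chi(t_i-t_*)+O(1). \tag{19}$$

*Step 2: the Cauchy matrix.* Let $S_{ij}=c_ic_j/(a_i+a_j)$ for $0\le i,j\le\ell$. Choose the $c_i>0$ so that $S_{00}=\beta_0^{-2}$ and $S_{ii}=\ell^{-2}a_i^{-\zeta}$ for $i\ge1$. The matrix $S$ is positive definite. Its inverse $F$ has entries $F_{ij}=d_id_j/(a_i+a_j)$, where $d=Fc$. Cauchy's determinant formula gives $F_{ii}=1/(S_{ii}\beta_i^2)$. By (19),
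$$F_{00}=1,\qquad F_{ii}\le\delta^2a_i^\omega\quad(i\ge1),\qquad\text{where }\delta^2=O(\ell^2e^{-\chi t_*}). \tag{20}$$
In particular $\ell\delta\to0$, $|d_0|=\sqrt2$, and $|d_i|\le\sqrt2\,\delta a_i^{(\omega+1)/2}$ for $i\ge1$.

*Step 3: a critical point.* Consider the box of vectors $w$ with $w_0=1$ and $|w_i|\le3\delta a_i^{(\omega-1)/2}$ for $i\ge1$. For such $w$, put
$$P_{ij}=\frac{w_iw_j}{(a_i+a_j)^\gamma},\qquad h_i=\sum_j\frac{w_j^2}{(a_i+a_j)^\gamma},\qquad\Phi(w)=FPw.$$
Since $\gamma\ge\omega\ge1$ and $\omega-1-\gamma=-\omega$, for large $\kappa$ we have
$$h_0=2^{-\gamma}+o(1),\qquad h_i\le2a_i^{-\omega}. \tag{21}$$
Hence $d_jh_jw_j=O(\delta^2)$ for $j\ge1$. Now $\Phi_i=d_i\sum_jd_jh_jw_j/(a_i+a_j)$, so
$$\Phi_0=2^{-\gamma}+o(1),\qquad|\Phi_i|\le(2^{1-\gamma}+o(1))\,\delta a_i^{(\omega-1)/2}\quad(i\ge1).$$
The continuous map $w\mapsto\Phi(w)/\Phi_0(w)$ therefore sends the box into itself. By Brouwer's theorem it has a fixed point $w$. With $\rho=1/\Phi_0(w)=2^\gamma+o(1)$, the matrix $X_0=S-\rho P$ satisfies $X_0w=0$.

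Let a prime denote deletion of the index $0$, and let $\Omega=\operatorname{diag}(a_i^{\omega/2})_{i\ge1}$. We have $(S')^{-1}\preceq F'$, so (20) gives $\Omega S'\Omega\succeq(\ell\delta^2)^{-1}I$. Every entry of $\Omega P'\Omega$ has modulus at most
$$9\delta^2\frac{(a_ia_j)^{\gamma/2}}{(a_i+a_j)^\gamma}\le9\delta^2.$$
Consequently
$$\Omega X_0'\Omega\succeq\Lambda I,\qquad\Lambda\to\infty. \tag{22}$$
In particular, $X_0$ has rank $\ell$ and its kernel is spanned by $w$.

Now take
$$A=B=I_s\otimes\operatorname{diag}(a_0,\dots,a_\ell),\qquad C=I_s\otimes cc^\top,\qquad X=I_s\otimes X_0.$$
Then $X_\star=I_s\otimes S$ and $R=-\rho\,I_s\otimes ww^\top$. Thus $X$ is a critical point of rank $s\ell$.

*Step 4: the Hessian.* Partition a tangent matrix $H$ into $s\times s$ blocks $H^{\alpha\beta}$. Tangency means that $w^\top H^{\alpha\beta}w=0$ for all $\alpha,\beta$. Hence the vectors $H^{\alpha\beta}w$ and $(H^{\alpha\beta})^\top w$ lie in the range of $X_0$. On this range, the bilinear form of $X_0^\dagger$ equals that of the generalized inverse $0\oplus(X_0')^{-1}$.

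For a block $G$, put $\|G\|_\gamma^2=\sum_{i,j}(a_i+a_j)^\gamma G_{ij}^2$. The Cauchy–Schwarz inequality and (21) give
$$|\Omega(Gw)'|^2\le\sum_ia_i^\omega h_i\sum_j(a_i+a_j)^\gamma G_{ij}^2\le2\|G\|_\gamma^2.$$
The same bound holds for $G^\top$. By (22),
$$|\langle R,HX^\dagger H\rangle|\le\frac{2\rho}\Lambda\sum_{\alpha,\beta}\|H^{\alpha\beta}\|_\gamma\|H^{\beta\alpha}\|_\gamma\le\frac{2\rho}\Lambda\|\mathcal A(H)\|_F^2.$$
Thus (18) is positive definite for large $\kappa$.

*Step 5: the competitor.* The corner entry of $X_0-S$ is $-\rho2^{-\gamma}=-1+o(1)$. Hence $\operatorname{res}(X)^2\ge s$ and $\|X-X_\star\|_2\ge\frac12$. The matrix $Y=I_s\otimes(S-(0\oplus S'))$ has rank at most $2s$. In case 1, for $i,j\ge1$,
$$(a_i+a_j)^\gamma S_{ij}^2=4\ell^{-4}\Big(\frac{a_ia_j}{(a_i+a_j)^2}\Big)^{1-\gamma/2}\le4\ell^{-4},$$
so $\operatorname{res}(Y)^2\le4s/\ell^2$. In case 2, $\sigma_{2s+1}(X_\star)\le\|S'\|_2\le\operatorname{tr}S'=1/\ell$. Both assertions follow. □

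Case 1 shows that the order in Theorem 4.1, for fixed $p$, and the constant in Theorem 4.3 are optimal. Case 2 shows that the constant $1/(2\pi^2)$ in Theorem 3.1 is optimal.

### 5.2 Indefinite and three-term equations

The next two examples use matrices of order $1+k$, partitioned into four blocks that are invariant under $\mathcal H=\mathcal A^*\mathcal A\succ0$. Suppose that $\mathcal H$ acts on the corner as multiplication by $h$, and is at least $\mu\mathcal I$ on the two off-diagonal blocks. Take
$$X_\star=\xi\oplus I_k,\qquad X=0\oplus I_k,\qquad Y=\xi\oplus0.$$
By (18), $X$ is nondegenerate when $0<h\xi<\mu$. Also $\operatorname{res}(X)^2=h\xi^2$. Whenever this exceeds $\operatorname{res}(Y)^2$, we have $\operatorname{exc}(X)\ge k-1$.

***Example 5.2*** Let $A'=\operatorname{diag}(2k+2,2k+4,\dots,4k)$. By the converse of the interlacing theorem [7, Sect. 4.3], there is a vector $z$ such that $A'+zz^\top$ has eigenvalues $2k+3,2k+5,\dots,4k+1$. Comparing traces gives $|z|^2=k$. Use the least squares model with
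$$A=\tfrac12\oplus A',\qquad B=\tfrac12\oplus(-A'-zz^\top).$$
The singular values of $\mathcal L$ lie in $[1,4k+1]$, and $C=\xi\oplus(-zz^\top)$ has rank two. We may take $h=1$, $\mu=4k^2$ and $\xi=2k$. Then $\operatorname{res}(X)=2k$ and $\operatorname{res}(Y)=k$. Without definiteness, the excess can thus be linear in the condition number.

***Example 5.3*** Let $N'=\operatorname{diag}(1+i/k)_{i=1}^k$ and $z=k^{-1/2}(1,\dots,1)^\top$. Put
$$A=\tfrac1{100}\oplus\big(\tfrac12N'^2+zz^\top\big),\qquad N=0\oplus N',\qquad\mathcal H(X)=AX+XA-NXN,$$
and let $\mathcal A=\mathcal H^{1/2}$. On the lower right block,
$$\langle G,\mathcal H(G)\rangle=\tfrac12\|N'G-GN'\|_F^2+|Gz|^2+|G^\top z|^2.$$
Let $G_d$ and $G_o$ be the diagonal and off-diagonal parts of $G$. The first term is at least $\|G_o\|_F^2/(2k^2)$, and $\|G_d\|_F^2\le2k(|Gz|^2+\|G_o\|_F^2)$. So $\mathcal H$ is positive definite with condition number $O(k^3)$. The right-hand side $\mathcal H(X_\star)=(\xi/50)\oplus2zz^\top$ has rank two. With $h=\frac1{50}$, $\mu=\frac12$ and $\xi=20$, we get $\operatorname{res}(X)^2=8$ and $\operatorname{res}(Y)^2=2$. One additional term can thus make the excess polynomial in the condition number.

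## 6 Conclusion

Under Assumption 1.1, every local minimizer of the Schatten $p$-quasi-norm model has nearly the least rank compatible with its residual. For fixed $p$, the worst-case excess is of order $s\log^2\kappa$, uniformly in the regularization parameter, the accuracy and the dimensions. In the energy model we found the exact leading constants for the spectral error and, without regularization, for the excess rank.

Some cases are not covered. We have not determined the leading constant of the excess rank for finite $\lambda$ or for the least squares model. Our proof needs one symmetric coefficient, and the case of two nonsymmetric coefficients with positive definite symmetric parts remains open. The Gaussian coefficients in the experiments of [15] do not satisfy Assumption 1.1. Finally, our bounds require second-order criticality, whereas the convergence theorem of [15] gives first-order criticality only.

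## 7 Appendix

The first lemma is the error formula of the ADI iteration, as used in [1, 10].

**Lemma 7.1** *Let $A$ be symmetric with spectrum in an interval $\mathscr I\subset(0,\infty)$, let $N+N^\top\succeq0$, and suppose that $\operatorname{rank}(AZ+ZN)\le s$. For $r\in\mathscr R_\ell$ and $i\ge1$,*
$$\sigma_{i+\ell s}(Z)\le\max_{\mathscr I}|r|\cdot\sigma_i(Z).$$
*If $N$ is also symmetric with spectrum in $\mathscr I$, and $\varphi\ge0$ is continuous on $\mathscr I$, then*
$$\sigma_{i+\ell s}\big(\varphi(A)^{1/2}Z\varphi(N)^{1/2}\big)\le\max_{\mathscr I}(\varphi r^2)\cdot\sigma_i(Z).$$

***Proof*** For a single factor $r(a)=(a-z)/(a+z)$,
$$Z-r(A)Zr(N)=2z(A+zI)^{-1}(AZ+ZN)(N+zI)^{-1}.$$
This matrix has rank at most $s$, and $r(A)Zr(N)$ again satisfies the hypothesis. By induction, $Z-r(A)Zr(N)$ has rank at most $\ell s$ for $r\in\mathscr R_\ell$. Since $N+N^\top\succeq0$, each factor of $r(N)$ is a contraction. Both inequalities follow. □

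We use two published estimates.

**Lemma 7.2**

1. (Zolotarev; see [1, Sect. 3]) *For $\kappa\ge1$ and $\ell\ge1$, some $r\in\mathscr R_\ell$ satisfies*
$$\max_{1\le a\le\kappa}|r(a)|\le2\exp\Big(-\frac{\pi^2\ell}{2\log(4\kappa)}\Big).$$
2. (Ganelius [5]; see also [8]) *For each $\alpha>0$ there is a constant $c_\alpha$ such that, for every $\ell\ge1$, some $r\in\mathscr R_\ell$ satisfies*
$$\max_{0\le a\le1}a^\alpha|r(a)|\le c_\alpha e^{-\pi\sqrt{\alpha\ell}}.$$

**Lemma 7.3** *Let $A\succeq I$ be symmetric and let $B+B^\top\succeq2I$. For every matrix $N$,*
$$\|\mathcal L^{-1}(N)\|_2\le\tfrac12\|N\|_2,\qquad\|A^{1/2}\mathcal L^{-1}(N)\|_2\le\|N\|_2,$$
*and the same bounds hold for $\mathcal L^*$. If $B$ is symmetric, then $\|A^{1/2}\mathcal L^{-1}(N)B^{1/2}\|_2\le\frac12\|N\|_2$.*

***Proof*** We have $\mathcal L^{-1}(N)=\int_0^\infty e^{-tA}Ne^{-tB}\,dt$, and both exponentials have norm at most $e^{-t}$. This proves the first bound. The second follows from $\|A^{1/2}e^{-tA}\|_2\le(2et)^{-1/2}$ and
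$$\int_0^\infty(2et)^{-1/2}e^{-t}\,dt=\sqrt{\pi/(2e)}<1.$$
For $\mathcal L^*$, replace $B$ by $B^\top$. The last bound follows from the Cauchy–Schwarz inequality and the identity $\int_0^\infty|A^{1/2}e^{-tA}x|^2\,dt=\frac12|x|^2$, applied to both $A$ and $B$. □
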